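\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\IG}{\mathrm{IG}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Accuracy and Uniqueness of Mean-Field Variational Inference\\
for Statistical Inverse Problems with Unknown Noise Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
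Consider a linear inverse problem on a Hilbert space with a Gaussian prior and one unknown inverse Gamma variance for each of $N$ observations. Jia, Wu, Li and Meng showed that the mean-field variational problem for this model has a solution, which satisfies two fixed-point equations. Their theorem says neither how far the solution is from the posterior nor whether the equations determine it. We answer both questions for an arbitrary forward operator and prior covariance, in terms of the shape parameter $\alpha>1$, the effective dimension $\neff$ and the largest leverage $h$. For data drawn from the model, the expected minimal Kullback--Leibler divergence lies between $c\,\neff/\alpha$ and $\neff/(\alpha-1)$. The fixed-point equations have exactly one solution, except with probability $CNe^{-c\alpha/h}$ under Gaussian noise and $CN(1+c/h)^{-2\alpha}$ under the noise law of the model. The classical iteration then reaches this solution from every starting point, at an asymptotic linear rate that is independent of the dimension. Examples show that both probability bounds are optimal up to the constants.
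\end{abstract}

\noindent\textbf{Keywords:} infinite-dimensional variational inference, inverse problems, mean-field approximation, leverage, effective dimension

\section{Introduction}

Inverse problems of partial differential equations ask for a function, such as a source term, from finitely many noisy measurements. The Bayesian formulation on function space \cite{Stuart} describes the uncertainty of the answer without reference to a mesh. Sampling the posterior is expensive, however. Mean-field variational inference replaces it by the product measure that is closest in Kullback--Leibler (KL) divergence.

A mean-field theory on Hilbert spaces was developed in \cite{JZ}. Jia, Wu, Li and Meng \cite{JW} applied it to linear problems in which each measurement has its own unknown variance. Their key theorem \cite[Theorem 2]{JW} states that a closest product measure exists and that its two factors solve a pair of coupled equations. These equations give both their iterative algorithm and the form of the output of their variational inverting network. In finite dimensions the same iteration appears in \cite{TL} and \cite{Jin}, and the latter paper leaves its rigorous justification open. Earlier work bearing on this theorem falls into three groups.

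The first concerns accuracy. Upper bounds on the mean-field error are known for potentials of low gradient complexity \cite{CD} and for strongly log-concave targets \cite{LMY}. They treat fully factorized approximations in finite dimensions. In the present model the function has a Student-$t$ likelihood once the variances are integrated out, so the posterior need not be log-concave.

The second concerns uniqueness and the convergence of coordinate ascent. Best Gaussian approximations are unique under a convexity condition \cite{PSSW}, and coordinate ascent converges for strongly log-concave targets \cite{AL,LZ}. Without log-concavity, \cite{BPY} and \cite{CCP} prove contraction when the blocks interact weakly enough. To give uniqueness, such a condition must hold globally. In \cite[Remark 2.4]{JZ} uniqueness is set aside as not to be expected in general.

The third concerns point estimators with nonconvex losses. Reeds \cite{Reeds} showed that the Cauchy location likelihood has an asymptotically Poisson number of false maxima. For robust regression with random designs, uniqueness of the stationary point is known near the truth \cite{Loh} and in a fixed ball \cite{MBM}, and \cite{MS} treats the proportional regime. Our design is an arbitrary fixed operator and our parameter is unconstrained. In addition, the variational equations couple all the weights through a covariance operator.

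To our knowledge, two questions therefore remain open for the model of \cite{JW}:
\begin{enumerate}
\item How large is the minimal KL divergence?
\item When is a solution of the equations necessarily the minimizer?
\end{enumerate}
This work makes three contributions. The quantities $\alpha$, $h$ and $\neff$ are defined in Subsection \ref{sec:model}.
\begin{enumerate}
\item For data drawn from the model, the expected minimal divergence lies between $c\,\neff/\alpha$ and $\neff/(\alpha-1)$. There is no condition on the forward operator, the prior covariance or $N$ (Theorem \ref{thm:acc}).
\item The equations have exactly one solution with high probability if $\alpha\ge Ch\log N$ and the noise is Gaussian. The same holds if $N(Ch)^{2\alpha}$ is small and the variances are drawn from their prior. The iteration then converges from every starting point (Theorem \ref{thm:uniq}).
\item Both conditions are optimal up to the constants (Theorem \ref{thm:sharp}). For the elliptic problem used in \cite{JW}, they hold for every fixed $\alpha>1$ once $N$ is large (Corollary \ref{cor:pde}).
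\end{enumerate}

Section \ref{sec:theory} introduces the model and states the general results. Section \ref{sec:ex} gives the two examples, and Section \ref{sec:concl} lists some remaining questions. All proofs are in the Appendix.

\section{Mean-Field Variational Inference}\label{sec:theory}

We write $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product. Scalar functions act on vectors coordinatewise.

\subsection{The Bayesian model}\label{sec:model}

Let $\mathcal H_u$ be a separable Hilbert space and $H:\mathcal H_u\to\R^N$ a nonzero bounded linear operator. The model of \cite{JW} is $d=Hu+e$ with $e\sim\mathcal N(0,\diag\sigma)$ and independent priors
\[
u\sim\mu_0^u=\mathcal N(\bar u_0,\mathcal C_0),\qquad
\sigma\sim\mu_0^\sigma=\prod_{i=1}^N\IG(\alpha_i,\beta_i),\qquad \alpha_i>1,\ \beta_i>0 .
\]
Here $\mathcal C_0$ is positive definite and of trace class, and $\IG(\alpha,\beta)$ has density proportional to $x^{-\alpha-1}e^{-\beta/x}$. The posterior is
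\[
\mu^d(du,d\sigma)\propto\prod_{i}\sigma_i^{-1/2}
\exp\Big(-\frac{(d_i-(Hu)_i)^2}{2\sigma_i}\Big)\,\mu_0^u(du)\,\mu_0^\sigma(d\sigma).
\]
Put
\begin{gather*}
\alpha=\min_i\alpha_i,\qquad m_i=2\alpha_i+1,\qquad m=\max_im_i,\qquad p_i=m_i/m,\\
D=\diag\big((2\beta_i)^{-1/2}\big),\qquad K=m\,DH\mathcal C_0H^*D .
\end{gather*}
The \emph{leverages}, their maximum and the \emph{effective dimension} are
\[
h_i=\big[K(I+K)^{-1}\big]_{ii},\qquad h=\max_ih_i\in(0,1),\qquad \neff=\sum_ih_i .
\]
When the shapes are equal, the $h_i$ are the diagonal entries of the hat matrix of the Gaussian model with noise variances $\beta_i/(\alpha+\frac12)$. They do not depend on the data. Throughout, $\lambda\ge1$ is a number with $\max_i\alpha_i\le\lambda\alpha$. The scales $\beta_i$ are arbitrary.

\subsection{The variational problem}

The mean-field problem is
\begin{equation}\label{eq:vi}
\min_{\nu^u,\,\nu^\sigma}\KL(\nu^u\otimes\nu^\sigma\,\|\,\mu^d).
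\end{equation}
The equations of \cite[Theorem 2]{JW} read
\begin{equation}\label{eq:stat}
\begin{aligned}
\nu^u(du)&\propto\exp\Big(-\frac12\sum_i\E^{\nu^\sigma}[\sigma_i^{-1}]\,(d_i-(Hu)_i)^2\Big)\mu_0^u(du),\\
\nu^\sigma&=\prod_i\IG\Big(\alpha_i+\frac12,\ \beta_i+\frac12\E^{\nu^u}(d_i-(Hu)_i)^2\Big).
\end{aligned}
\end{equation}
We call a solution of \eqref{eq:stat} a \emph{stationary pair}. In \eqref{eq:vi} we allow all probability measures. Stationary pairs lie in the smaller classes used in \cite{JW}, so by Proposition \ref{prop:red} the minimizers are the same.

Let $y=D(d-H\bar u_0)$ and $\rho=\rho(u)=D(d-Hu)$. Let $X=K^{1/2}$, with rows $x_i^T$. For $w\in(0,\infty)^N$ and $W=\diag w$, define
\[
S(w)=I+X^TWX,\quad V(w)=XS(w)^{-1}X^T,\quad a_i(w)=w_iV_{ii}(w),\quad r(w)=(I+KW)^{-1}y .
\]
Let $\nu_w=\nu_w^u\otimes\nu_w^\sigma$, where
\[
\nu_w^u(du)\propto\exp\Big(-\frac m2\sum_iw_i\rho_i^2\Big)\mu_0^u(du),\qquad
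\nu_w^\sigma=\prod_i\IG\Big(\alpha_i+\frac12,\frac{\beta_ip_i}{w_i}\Big).
\]
Under $\nu_w^u$ we have $\rho\sim\mathcal N(r(w),V(w)/m)$. Finally, set
\[
\T_i(w)=\frac{p_i}{1+r_i(w)^2+V_{ii}(w)/m}.
\]
Reductions of the following kind are standard in finite dimensions \cite{PWKR,SN}.

\begin{proposition}\label{prop:red}
\textup{(i)} The stationary pairs are the measures $\nu_w$ with $\T(w)=w$. One sweep through \eqref{eq:stat}, as in \cite[Algorithm 1]{JW}, replaces $w$ by $\T(w)$.

\textup{(ii)} Problem \eqref{eq:vi} has a solution, and every solution is a stationary pair. The solution is unique for Lebesgue almost every $d$.

\textup{(iii)} Every orbit of $\T$ stays in a compact subset of $(0,\infty)^N$, and its accumulation points are fixed points.
\end{proposition}

\subsection{Accuracy}

Our first theorem determines the size of the minimum in \eqref{eq:vi}.

\begin{theorem}\label{thm:acc}
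Let $d$ be drawn from the model of Subsection \ref{sec:model}, and let $\nu$ solve \eqref{eq:vi}. There is an absolute constant $c_0>0$ such that, for all $H$, $\mathcal C_0$ and $N$,
\[
\frac{c_0}{\lambda}\,\frac{\neff}{\alpha}\ \le\ \E\,\KL(\nu\,\|\,\mu^d)\ \le\ \frac{\neff}{\alpha-1}.
\]
\end{theorem}

For $\alpha\ge2$ and bounded $\lambda$, the expected error is thus of exact order $\neff/\alpha$. It tends to zero along a sequence of such problems if and only if $\neff/\alpha\to0$. Although $N$ variances are decoupled from an infinite-dimensional parameter, only the effective dimension enters.

\subsection{Uniqueness}

Uniqueness of the minimizer does not justify the algorithm, which can stop at any stationary pair. Our second theorem excludes all other stationary pairs. It also covers data that do not come from the prior.

\begin{assumption}\label{ass}
The data are $d=Hu^\dagger+e$, where $u^\dagger\sim\mathcal N(\bar u_0+\mathcal C_0^{1/2}\theta,\,s^2\mathcal C_0)$ for some $\theta\in\mathcal H_u$ and $s\in[0,1]$. The noise $e\sim\mathcal N(0,\diag\sigma^\dagger)$ is independent of $u^\dagger$, and one of the following holds:
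\begin{itemize}
\item[\textup{(G)}] $\sigma^\dagger$ is deterministic and $\sigma_i^\dagger\le\lambda\beta_i/\alpha_i$ for all $i$;
\item[\textup{(T)}] $\sigma^\dagger\sim\mu_0^\sigma$, so that the $e_i$ are scaled Student-$t$ variables.
\end{itemize}
\end{assumption}

A fixed truth corresponds to $s=0$. Case (T) with $s=1$ and $\theta=0$ is the Bayesian model itself.

\begin{theorem}\label{thm:uniq}
There are $c_*,C_*>0$ and $\varrho<1$, depending only on $\lambda$, with the following property. Let Assumption \ref{ass} hold with $\|\theta\|_{\mathcal H_u}^2\le c_*\alpha/h$. Then, outside an event of probability at most
\[
C_*N\,e^{-c_*\alpha/h}\quad\text{in case \textup{(G)}},\qquad
C_*N\,(1+c_*/h)^{-2\alpha}\quad\text{in case \textup{(T)}},
\]
there is exactly one stationary pair $\nu_{w^*}$. It is the solution of \eqref{eq:vi}, and
\[
\limsup_{n\to\infty}|\T^n(w)-w^*|^{1/n}\le\varrho\qquad\text{for every }w\in(0,\infty)^N .
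\]
\end{theorem}

\begin{remark}
The main difficulty is to exclude distant solutions, which treat some set of observations as outliers. A union bound over all sets of size $q$ costs a factor $N^q$ and would require $\alpha\ge C\log N$ however small $h$ is. Lemma \ref{lem:sparse} reduces the cost to $N^{Chq}$. It is modelled on the counting bound for codewords of small weight in \cite{KPS}, with the weight replaced by a truncated quadratic.
\end{remark}

\section{Examples}\label{sec:ex}

In this section $\alpha_i=\alpha$ and $\beta_i=\beta$ for all $i$.

\subsection{An elliptic smoothing model}

Following \cite[Subsection 3.2]{JW}, let $\mathcal H_u=L^2([0,1]^2)$ and let $\Delta_{\mathrm N}$ be the Neumann Laplacian. Let $Hu$ be the values of $(1-c_1\Delta_{\mathrm N})^{-1}u$ at the $N=n^2$ points $(j/n,l/n)$, $1\le j,l\le n$. Take $\mathcal C_0=(c_2-c_3\Delta_{\mathrm N})^{-2}$.

\begin{corollary}\label{cor:pde}
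Fix $c_1,c_2,c_3,\beta>0$, $\alpha>1$, $\lambda$ and $\theta$, and let Assumption \ref{ass} hold. As $N\to\infty$, the probability that there is more than one stationary pair is $O(e^{-c\sqrt N})$ for some $c>0$ in case \textup{(G)}, and $O(N^{1-\alpha})$ in case \textup{(T)}. For data drawn from the model, the expected minimum in \eqref{eq:vi} tends to infinity.
\end{corollary}

With many measurements, the algorithm therefore finds the best product measure with high probability, but that measure does not approach the posterior in expected KL divergence.

\subsection{A model with repeated measurements}

Let $k\ge6$ be even and let $N$ be a multiple of $k$. Split the indices into blocks of size $k$. Let $\mathcal H_u$ be infinite-dimensional, and let $(\varsigma_j,\varphi_j)$ be orthonormal eigenpairs of $\mathcal C_0$. With $\tau=400k$, put
\[
(Hu)_i=\sqrt{\frac{2\beta\tau}{m\varsigma_j}}\ \langle u,\varphi_j\rangle\qquad\text{for $i$ in block $j$}.
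\]
Then $K$ is block diagonal with blocks $\tau\mathbf 1\mathbf 1^T$, and $h=\tau/(1+k\tau)\in[\frac1{k+1},\frac1k]$.

\begin{theorem}\label{thm:sharp}
In this model let Assumption \ref{ass} hold with $\theta=0$, and take $\sigma_i^\dagger=\beta/\alpha$ in case \textup{(G)}. The probability that there is only one stationary pair is at most
\[
\exp\big(-Ne^{-123\alpha/h}\big)\quad\text{in case \textup{(G)}},\qquad
\exp\big(-N(h/130)^{2\alpha}\big)\quad\text{in case \textup{(T)}}.
\]
\end{theorem}

Combine this with Theorem \ref{thm:uniq} and consider the worst operator with the given $N$ and $h$. In case (G), the transition to uniqueness occurs when $\alpha$ is of order $h\log N$. In case (T) with fixed $\alpha$, the probability of several stationary pairs is of exact order $\min(1,Nh^{2\alpha})$. The extra pairs in case (T) come from a single distant observation, as in \cite{Reeds}.

\section{Conclusion}\label{sec:concl}

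We have strengthened the existence theorem of \cite{JW} in two ways. The sum of the leverages determines the order of the mean-field error. Their maximum gives an optimal worst-case condition for the fixed-point equations to identify the minimizer.

We have not found the best constants, and Theorem \ref{thm:acc} is an average over the prior. It would be interesting to have a version for a fixed truth, and to extend both theorems to nonlinear forward maps. The further error made when a network is trained to predict $\nu$ is not treated here.

\section{Appendix}

\subsection{Results from the literature}

\begin{itemize}
\item[(Q1)] If $Z$ is a standard Gaussian vector and $f$ is $1$-Lipschitz, then $\E e^{t(f(Z)-\E f(Z))}\le e^{t^2/2}$ for all real $t$ \cite[Theorem 5.5]{BLM}.
\item[(Q2)] A law with density $e^{-U}$ on an interval, where $U''\ge\alpha$, is the image of $\mathcal N(0,1)$ under an $\alpha^{-1/2}$-Lipschitz map \cite{Caf}.
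\item[(Q3)] Let $Z_i$ be independent symmetric $N\times N$ random matrices with $\E e^{tZ_i}\preceq e^{t^2A_i/2}$ for all real $t$, where the $A_i\succeq0$ are fixed. Then $\Prob(\|\sum Z_i\|_{\rm op}\ge x)\le2N\exp(-x^2/(2\|\sum A_i\|_{\rm op}))$ \cite[Corollary 3.7]{Tropp}.
\item[(Q4)] Let $\sum v_iv_i^T=I$ and $|v_i|^2\le\varepsilon$. The indices can be split into two sets on each of which $\|\sum v_iv_i^T\|_{\rm op}\le(2^{-1/2}+\sqrt\varepsilon)^2$ \cite[Corollary 1.5]{MSS}. For $\varepsilon\le1$, each of the two sums is therefore $\succeq\frac12(1-5\sqrt\varepsilon)I$.
\end{itemize}
We also use two standard counts. First, $n$ affine functions on $\R^k$ have at most $(2n+1)^k$ sign patterns. Second, a subset of a ball of radius $R$ in $\R^k$ contains an $x$-net with at most $(1+2R/x)^k$ points.

\subsection{Preliminary facts and lemmas}

Write $S=S(\mathbf 1)$ and $\|z\|^2=z^TSz=|z|^2+|Xz|^2$. Then $h_i=x_i^TS^{-1}x_i$ and $|Xz|_\infty\le\sqrt h\,\|z\|$. Direct calculation gives
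\begin{equation}\label{eq:der}
\partial_{w_j}\log\det S(w)=V_{jj},\qquad \partial_{w_j}V_{ii}=-V_{ij}^2,\qquad \partial_{w_j}r_i=-V_{ij}r_j .
\end{equation}
We have $0\le a_i(w)\le1$. The sum $\sum_ia_i(w)=N-\tr S(w)^{-1}$ is nondecreasing in each $w_j$, and it equals $\neff$ at $w=\mathbf 1$.

Let $\epsilon=De$. In case (T), $\epsilon_i$ has density $\mathsf c_i(1+x^2)^{-m_i/2}$, where
\[
\tfrac12\le\mathsf c_i=\frac{\Gamma(\alpha_i+1/2)}{\sqrt\pi\,\Gamma(\alpha_i)}\le\sqrt{\alpha_i/\pi}.
\]
The variable $(1+\epsilon_i^2)^{-1}$ has the law $\mathrm{Beta}(\alpha_i,\frac12)$, which stochastically dominates $\mathrm{Beta}(\alpha_i,1)$. Hence
\begin{equation}\label{eq:tail}
\Prob(|\epsilon_i|>x)\le(1+x^2)^{-\alpha_i}.
\end{equation}

Put $\psi(x)=x/(1+x^2)$, so that $|\psi|\le\frac12$, $|\psi'(x)|\le(1+x^2)^{-1}$ and $|\psi''|\le2$. Let $\chi(x)=\max(-1,\min(x,1))$ and
\[
Q(z)=|z|^2+|\chi(Xz)|^2 .
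\]

\begin{lemma}\label{lem:w}
For each $r\in\R^N$ the system $w_i(1+r_i^2)+a_i(w)/m=p_i$ has exactly one solution $w[r]\in(0,\infty)^N$. Write $a[r]=a(w[r])$ and
\[
g_i(r)=w_i[r]\,r_i=(p_i-a_i[r]/m)\,\psi(r_i).
\]
Then $\frac23p_i\le p_i-a_i[r]/m\le p_i$, and $g=\nabla\Lambda$ for a smooth even function $\Lambda$. The map $r\mapsto w[r]$ is a bijection from the solutions of
\begin{equation}\label{eq:res}
r+Kg(r)=y
\end{equation}
onto the fixed points of $\T$.
\end{lemma}

\begin{proof}
The system says that $t=\log w$ is a critical point of
\[
\frac1m\log\det S(e^t)+\sum_i\big(e^{t_i}(1+r_i^2)-p_it_i\big).
\]
Expansion in principal minors gives $\det S(e^t)=\sum_B\det(K_{BB})\exp(\sum_{i\in B}t_i)$. So the first term is convex and nonnegative. The whole function is thus coercive with positive definite Hessian, and it has one critical point, which depends smoothly on $r$. Let $2\Lambda(r)$ be the minimal value. Then $\nabla\Lambda=g$. The bounds follow from $1/m\le p_i/3$. Finally, $\T(w)=w$ means $w=w[r(w)]$, while \eqref{eq:res} means $r=r(w[r])$.
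\end{proof}

\begin{lemma}\label{lem:sparse}
There is a set $\mathcal D\subset\R^N$ of at most $2N$ vectors with the following property. Let $\delta>0$ and $A=2000+2/\delta^2$. Every $z\in\R^N$ can be written as $z=\hat z+z'$, where $\hat z$ lies in the span of at most $AhQ(z)$ elements of $\mathcal D$ and
\[
\|z'\|^2\le2Q(z),\qquad |Xz'|_\infty\le\delta .
\]
\end{lemma}

\begin{proof}
We first split the observations by repeated use of (Q4), as in \cite{NOU}. Add to the $x_i$ finitely many auxiliary vectors $x$ with $x^TS^{-1}x\le h$ whose outer products sum to $I$. Repeated small multiples of the coordinate vectors will do. All the outer products now sum to $S$.

Let $n$ be the largest power of two not exceeding $\max(1,1/(1000h))$, so that $n\ge1/(2000h)$. Put $\vartheta_0=1$ and $\vartheta_{l+1}=\vartheta_l-5\sqrt{2^lh}$. Summing the geometric series gives $\vartheta_l\ge\frac12$ whenever $2^l\le n$. Suppose that $2^l<n$ and that a subfamily has sum $\Sigma\succeq2^{-l}\vartheta_lS$. Apply (Q4) to its vectors multiplied by $\Sigma^{-1/2}$, with $\varepsilon=2^lh/\vartheta_l$. Both halves have sums $\succeq2^{-l-1}\vartheta_{l+1}S$. In this way we obtain a partition $P_1,\dots,P_n$ of $\{1,\dots,N\}$ and matrices $R_j\succeq0$ with
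\[
\sum_jR_j=I,\qquad S_j:=n\Big(R_j+\sum_{i\in P_j}x_ix_i^T\Big)\succeq\tfrac12S .
\]
Let $\mathcal D$ consist of all vectors $S^{-1}x_i$ and all vectors $S_j^{-1}x_i$ with $i\in P_j$.

Given $z$, the pigeonhole principle provides $j$ with
\[
z^TR_jz+\sum_{i\in P_j}\chi(x_i^Tz)^2\le Q(z)/n .
\]
The set $P=\{i\in P_j:|x_i^Tz|>1\}$ has at most $2000hQ(z)$ elements. Subtract from $z$ its $S_j$-orthogonal projection onto the span of $\{S_j^{-1}x_i:i\in P\}$, and call the remainder $z'$. Then $x_i^Tz'=0$ for $i\in P$. By the Cauchy--Schwarz inequality,
\[
z'^TS_jz'=z'^TS_jz=n\Big(z'^TR_jz+\sum_{i\in P_j\setminus P}(x_i^Tz')(x_i^Tz)\Big)\le(z'^TS_jz')^{1/2}Q(z)^{1/2}.
\]
Hence $\|z'\|^2\le2Q(z)$.

As long as $|x_i^Tz'|>\delta$ for some $i$, subtract from $z'$ its $S$-orthogonal projection onto $S^{-1}x_i$. This lowers $\|z'\|^2$ by $(x_i^Tz')^2/h_i>\delta^2/h$. The process therefore stops after at most $2hQ(z)/\delta^2$ steps.
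\end{proof}

\subsection{Proof details}

\noindent\textbf{Proof of Proposition \ref{prop:red}}

\begin{proof}
Given $\nu^\sigma$, put $w_i=2\beta_i\E^{\nu^\sigma}[\sigma_i^{-1}]/m$. For $\nu^\sigma=\nu_w^\sigma$ this returns $w$. The first line of \eqref{eq:stat} produces $\nu_w^u$, and the second then produces $\nu^\sigma_{\T(w)}$. This proves (i).

Let $\tilde\mu=\prod_i\IG(\alpha_i+\frac12,\beta_i)$. The posterior has density $Z_d^{-1}\exp(-\sum_i\beta_i\rho_i^2/\sigma_i)$ with respect to $\mu_0^u\otimes\tilde\mu$, where
\[
Z_d=\int\prod_i(1+\rho_i^2)^{-m_i/2}\,d\mu_0^u .
\]
If $\nu=\nu^u\otimes\nu^\sigma$ has finite divergence from $\mu^d$, then $\KL(\nu^\sigma\|\tilde\mu)<\infty$. Since $\sigma_i^{-1}$ has an exponential moment under $\tilde\mu$, the vector $w$ is finite. The logarithm of $d\nu_w^\sigma/d\tilde\mu$ is affine in the $\sigma_i^{-1}$, and these have the same means under $\nu^\sigma$ and $\nu_w^\sigma$. Evaluating the Gaussian normalizing constant of $\nu_w^u$, we get
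\begin{equation}\label{eq:KL}
\KL(\nu\|\mu^d)=\KL(\nu^u\|\nu_w^u)+\KL(\nu^\sigma\|\nu_w^\sigma)+\log Z_d+\frac m2F(w),
\end{equation}
where $F=F_1+F_2$ with
\[
F_1(w)=y^T(K+W^{-1})^{-1}y+\frac1m\log\det S(w),\qquad
F_2(w)=\sum_i\Big(w_i-p_i-p_i\log\frac{w_i}{p_i}\Big).
\]
So the solutions of \eqref{eq:vi} are the $\nu_w$ with $w$ minimizing $F$. The sublevel sets of $F$ are compact, because $F_1\ge0$. Moreover $\partial_iF_1=r_i^2+V_{ii}/m$, so the critical points of $F$ are the fixed points of $\T$. This proves the first sentence of (ii).

Fixed points satisfy $w\le\mathbf 1$, and then $(K+W^{-1})^{-1}\preceq I$. Thus $y\mapsto\min_wF-|y|^2$ is concave, hence differentiable almost everywhere. At a point of differentiability, all minimizers $w$ give the same gradient $\nabla_yF=2Wr(w)$. They then give the same $r=y-KWr$, and $w=w[r]$ by Lemma \ref{lem:w}. This completes (ii).

The function $F_1$ is concave, since $-\frac m2F_1$ is the logarithm of a Laplace transform. The point $\T(w)$ is the unique minimizer of $\langle\nabla F_1(w),\cdot\rangle+F_2$. Hence $F(\T(w))<F(w)$ unless $\T(w)=w$. An orbit therefore stays in a sublevel set. By continuity each accumulation point satisfies $F(\T(w))=F(w)$, which gives (iii).
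\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:acc}}

\begin{proof}
In law, $y=X\zeta+\epsilon$, where $\zeta\sim\mathcal N(0,I/m)$ is independent of the noise $\epsilon$ of case (T).

\medskip\noindent\textbf{Upper bound.}
The minimum is at most $\log Z_d+\frac m2F(w)$ for any $w$, even one that depends on the unobserved noise. Take $w_i=p_i\omega_i$ with $\omega_i=(1+\epsilon_i^2)^{-1}$. Given $w$, the signs of the $\epsilon_i$ are independent and uniform, so $\E[yy^T\mid w]=K/m+\diag(\epsilon_i^2)$. We have $(K+W^{-1})^{-1}=W-WVW$, $K(K+W^{-1})^{-1}=VW$ and $w_i\epsilon_i^2=p_i-w_i$. Therefore
\[
\E\big[y^T(K+W^{-1})^{-1}y\mid w\big]=\frac1m\sum_ia_i+\sum_i(p_i-w_i)(1-a_i),\qquad a_i=a_i(w).
\]
The quantity $Z_d\prod_i\omega_i^{-m_i/2}$ is the density of $y$ divided by its conditional density given $\zeta$. Its expected logarithm is $-\mathcal I$, where $\mathcal I$ is the mutual information of $\zeta$ and $y$. It follows that
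\begin{equation}\label{eq:up}
\E\KL(\nu\|\mu^d)\le\frac12\E\log\det S(w)-\mathcal I+\frac12\sum_i\E\big[a_i(m_i\omega_i-2\alpha_i)\big].
\end{equation}

By \eqref{eq:der}, $\omega_i\,\partial a_i/\partial\omega_i=a_i(1-a_i)\ge0$. Integration by parts against the $\mathrm{Beta}(\alpha_i,\frac12)$ density gives
\[
\E\big[a_i(m_i\omega_i-2\alpha_i)\big]=2\E\big[(1-\omega_i)a_i(1-a_i)\big]\le2\E\big[(1-\omega_i)a_i\big]\le\frac2{m_i}\E a_i .
\]
The last step holds because $a_i$ is nondecreasing in $\omega_i$ and $\E(1-\omega_i)=1/m_i$. So the last term of \eqref{eq:up} is at most $\neff/(2\alpha+1)$.

By Jensen's inequality, $\E\log\det S(w)\le\log\det S(\bar w)$ with $\bar w_i=2\alpha_i/m$. The variance of $\epsilon_i$ is $1/(2\alpha_i-2)$. The best linear predictor of $\zeta$ from $y$ thus has error covariance $S(w^0)^{-1}/m$, where $w_i^0=(2\alpha_i-2)/m\ge(1-1/\alpha)\bar w_i$. The conditional entropy of $\zeta$ given $y$ is at most the entropy of a Gaussian with this covariance. Hence $\mathcal I\ge\frac12\log\det S(w^0)$. For $t\le0$, the derivative of $t\mapsto\log\det S(e^t\bar w)$ is $\sum_ia_i(e^t\bar w)\le\neff$. Altogether,
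\[
\E\KL(\nu\|\mu^d)\le\frac{\neff}2\log\frac\alpha{\alpha-1}+\frac{\neff}{2\alpha+1}\le\frac{\neff}{\alpha-1}.
\]

\medskip\noindent\textbf{Lower bound.}
Now let $\nu=\nu_w$ be the minimizer. It is almost surely unique and is a measurable function of $d$. Under $\nu^u$ we have $\rho_i\sim\mathcal N(r_i,v_i)$, where $v_i=V_{ii}(w)/m\ge h_i/m$ because $w\le\mathbf 1$. Given $u$, the posterior of $\sigma$ is $\prod_i\IG(\alpha_i+\frac12,\beta_i(1+\rho_i^2))$. Let $\mu_u^d$ be the marginal posterior of $u$ and $f(x)=x-1-\log x$. The chain rule and \eqref{eq:stat} give
\[
\KL(\nu\|\mu^d)=\KL(\nu^u\|\mu_u^d)+\sum_iU_i,\qquad
U_i=\frac{m_i}2\,\E^{\nu^u}f\Big(\frac{1+\rho_i^2}{1+r_i^2+v_i}\Big).
\]

Draw $d$ from the model and then $u$ from $\nu^u$, and let $\pi_i$ be the resulting law of $\rho_i$. If $u$ were drawn from $\mu_u^d$ instead, $\rho$ would have the law of $\epsilon$, which is a product $\bigotimes_i\pi_i^0$. By data processing, and superadditivity relative to a product measure,
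\[
\E\KL(\nu^u\|\mu_u^d)\ge\sum_i\KL(\pi_i\|\pi_i^0).
\]
Since $m\le3\lambda\alpha$, it suffices to show that $\KL(\pi_i\|\pi_i^0)+\E U_i\ge ch_i/m$ for every $i$. In the rest of this proof, $c$ and $C$ are absolute constants.

Let $x_0=\alpha_i^{-1/2}$ and $I_0=\{x:x_0/4\le|x|\le2x_0\}$. The bound on $\mathsf c_i$ and \eqref{eq:tail} give $\pi_i^0(I_0)\ge1-\frac1{2\sqrt\pi}-\frac15>\frac12$. If $\pi_i(I_0)<\frac14$, Pinsker's inequality gives $\KL(\pi_i\|\pi_i^0)\ge\frac18$, which is enough.

Otherwise, with probability at least $\frac18$ over $d$, the law $\mathcal N(r_i,v_i)$ gives mass at least $\frac18$ to $I_0$. For such $d$, its second moment satisfies $r_i^2+v_i\ge x_0^2/128$. The bound on the Gaussian density gives $v_i\le Cx_0^2$, and Chebyshev's inequality gives $|r_i|\le2x_0+\sqrt{8v_i}$. Thus $r_i^2+v_i\le C$. By symmetry assume $r_i\ge0$, and write $\rho_i=r_i+\sqrt{v_i}Z$ with $Z$ standard normal. For $2\le Z\le3$, the argument of $f$ lies in $[1,C]$ and
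\[
\rho_i^2-r_i^2-v_i\ge3\sqrt{v_i(r_i^2+v_i)}.
\]
Since $f\ge0$ everywhere and $f(x)\ge c(x-1)^2$ on $[1,C]$, we obtain $U_i\ge cm_iv_ix_0^2\ge ch_i/m$ for these $d$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:uniq}}

\begin{proof}
We choose constants $\gamma,\eta,M,\delta,c_*$ in this order, each depending only on $\lambda$ and the earlier ones. The generic constants $c,C$ may depend on all of them except $c_*$. The generic constant $C_1$ depends only on $\eta$ and $M$. We take $c_*$ small whenever this is needed.

Let $L=c_*\alpha/h$ in case (G) and $L=2\alpha\log(1+c_*/h)$ in case (T). We must bound the probability of failure by $CNe^{-L}$, so we may assume $L\ge\log(2N)$. In both cases $L\le2c_*\alpha/h$. In particular $\kappa:=h/\alpha\le3c_*$.

In law, $y=X\zeta+\epsilon$, where $\zeta\sim\mathcal N(\zeta_0,s^2I/m)$ is independent of $\epsilon$ and $|\zeta_0|\le\|\theta\|_{\mathcal H_u}/\sqrt m\le\sqrt{c_*/h}$. This follows from the polar decomposition of $\sqrt m\,DH\mathcal C_0^{1/2}$. Define
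\[
J(b)=\tfrac12|b-\zeta|^2+\Lambda(\epsilon+Xb),\qquad \nabla J(b)=b-\zeta+X^Tg(\epsilon+Xb).
\]
If $r$ solves \eqref{eq:res}, then $b=\zeta-X^Tg(r)$ is a critical point of $J$ and $r=\epsilon+Xb$. For uniqueness it therefore suffices to show that $J$ has only one critical point.

\medskip\noindent\textbf{Step 1: the noise.}
Let $\phi=\arctan\epsilon$. In case (G), $\epsilon_i$ has variance at most $\lambda/(2\alpha)$. In case (T), $\phi_i$ has density proportional to $\cos^{2\alpha_i-1}$, and (Q2) applies. In both cases $(\phi,\zeta)$ is a $\sqrt{\lambda/\alpha}$-Lipschitz image of a standard Gaussian vector. By (Q1), every $l$-Lipschitz function $f$ of $(\phi,\zeta)$ satisfies
\begin{equation}\label{eq:conc}
\E e^{t(f-\E f)}\le e^{\lambda l^2t^2/(2\alpha)},\qquad
\Prob(|f-\E f|\ge x)\le2e^{-\alpha x^2/(2\lambda l^2)}.
\end{equation}
The law of $(\phi,\zeta-\zeta_0)$ is symmetric, so
\begin{equation}\label{eq:odd}
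|\E f|\le l\sqrt{c_*/h}\qquad\text{if $f$ is also odd.}
\end{equation}
The quantities $\psi(x)$, $\psi'(x)$ and $(1+x^2)^{-1}$ are Lipschitz functions of $\arctan x$. The first and the third have constant $1$.

There is $\gamma\in(0,\frac12]$, depending only on $\lambda$, such that
\begin{equation}\label{eq:pop}
p_i\,\E\psi'(\epsilon_i)\ge2\gamma,\qquad p_i\,x\,\E\psi(\epsilon_i+x)\ge2\gamma\chi(x)^2\quad(x\in\R).
\end{equation}
To see this, write $\epsilon_i=\sqrt vZ$, with $Z$ standard normal and independent of $v$. In both cases $\Prob(v\le\lambda)\ge\frac12$. For fixed $v\ge0$ and $x>0$, consider $x\,\E\psi(\sqrt vZ+x)/\chi(x)^2$. It is positive, because $\psi$ is odd and positive on $(0,\infty)$, and the normal density decreases away from its mean. It extends continuously to $(v,x)\in[0,\infty)\times[0,\infty]$. Its value at $x=0$ is $\E\psi'(\sqrt vZ)$, which is positive by Gaussian integration by parts. Its value at $x=\infty$ is $1$, by dominated convergence and the bound
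\begin{equation}\label{eq:xpsi}
|x\psi(r+x)|\le\min\big(|x|/2,\ 1+|r|/2\big).
\end{equation}
Compactness of $[0,\lambda]\times[0,\infty]$ and $p_i\ge1/\lambda$ now give \eqref{eq:pop}.

Fix $\eta\le\gamma/30$ with $1/\eta$ an integer. Put $Y_i=|\epsilon_i|1_{\{|\epsilon_i|>M\}}$, and let $\bar\epsilon_i$ be $\epsilon_i$ clipped to $[-M,M]$. Let $\Omega_i=\exp(\alpha\epsilon_i^2/(2\lambda))$ in case (G) and $\Omega_i=(1+\epsilon_i^2)^{\alpha_i/4}$ in case (T). Choose $M\ge2$ so that
\begin{equation}\label{eq:M}
\E Y_i\le\E[Y_i\Omega_i]\le\eta^3/24 .
\end{equation}
This can be done uniformly in the shapes. Indeed, $\E[Y_i\Omega_i]$ is at most $\sqrt\lambda\,\E[|Z|e^{Z^2/4};\sqrt\lambda|Z|>M]$ in case (G). In case (T), direct integration bounds it by $4(1+M^2)^{-1/4}$. The number $\delta$ will be fixed in Step 5, with $\eta/\delta$ a positive integer.

Let $\xi_i=p_i(\psi'(\epsilon_i)-\E\psi'(\epsilon_i))$, and let $\mathcal E$ be the set of $\epsilon$ such that
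\begin{equation}\label{eq:E}
\Big|\sum_i\xi_i(Xz)_i^2\Big|\le\eta\|z\|^2\qquad\text{for all }z .
\end{equation}
This set is symmetric. Put $v_i=S^{-1/2}x_i$, so that $|v_i|^2\le h$ and $\sum v_iv_i^T\preceq I$. By \eqref{eq:conc}, (Q3) applies to $\xi_iv_iv_i^T$ with $A_i=C\kappa\,v_iv_i^T$. Hence $\Prob(\epsilon\notin\mathcal E)\le2Ne^{-c\alpha/h}$.

\medskip\noindent\textbf{Step 2: stability of the covariance term.}
Let $\mathcal R$ be the set of vectors within sup-distance $2\delta$ of some point of $\mathcal E$. Since $|\psi''|\le2$, \eqref{eq:pop} and \eqref{eq:E} give
\begin{equation}\label{eq:curv}
I+X^T\diag(p_i\psi'(r_i))X\succeq(2\gamma-4\delta-\eta)S\succeq\gamma S\qquad(r\in\mathcal R).
\end{equation}
We claim that, for $r,r'\in\mathcal R$ and every $\Delta\in\R^N$,
\begin{gather}
a_i[r]\le Ch,\qquad |a[r]-a[r']|\le Ch\,|\arctan r-\arctan r'|,\label{eq:loc}\\
|a[r+\Delta]-a[r]|\le C\sqrt h\,|\chi(\Delta)|.\label{eq:glob}
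\end{gather}

On the convex set $\mathcal W=\{w\in(0,1]^N:S(w)\succeq\gamma S/7\}$ we have $V\preceq CI$ and $V_{ii}\le Ch$. Consequently $\|V\circ V\|_{\rm op}\le\max_i(V^2)_{ii}\le Ch$. By \eqref{eq:der}, the map $w\mapsto a(w)$ is $Ch$-Lipschitz on $\mathcal W$. For $r\in\mathcal R$ we have $w_i[r]\ge\frac23p_i\psi'(r_i)$, so $S(w[r])\succeq\frac23\gamma S$ and $w[r]\in\mathcal W$. For arbitrary $r,r'$,
\begin{equation}\label{eq:wlip}
|w_i[r]-w_i[r']|\le|\arctan r_i-\arctan r_i'|+|a_i[r]-a_i[r']|/m .
\end{equation}
Since $Ch/m\le C\kappa\le\frac12$, the last term can be absorbed, and \eqref{eq:loc} follows.

For \eqref{eq:glob}, let $w=w[r]$, $w'=w[r+\Delta]$ and $B_1=\{i:|\Delta_i|>1\}$. Obtain $\bar w$ and $\bar w'$ by raising the entries in $B_1$ to $1$. Outside $B_1$ we have $1+(r_i+\Delta_i)^2\le3(1+r_i^2)$, so $w_i'\ge\frac29w_i$. Hence $\bar w,\bar w'\in\mathcal W$, and \eqref{eq:wlip} gives
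\[
|a(\bar w)-a(\bar w')|\le Ch\big(|\chi(\Delta)|+|a(w)-a(w')|/m\big).
\]
Passing from $w'$ to $\bar w'$ does not increase any $a_i$ with $i\notin B_1$, and does not decrease $\sum_ia_i$. Therefore
\[
|a(w')-a(\bar w')|^2\le\sum_i|a_i(w')-a_i(\bar w')|\le2\sum_{i\in B_1}a_i(\bar w')\le Ch|B_1|\le Ch|\chi(\Delta)|^2 .
\]
The same bound holds for $w$ and $\bar w$. The triangle inequality and absorption give \eqref{eq:glob}.

\medskip\noindent\textbf{Step 3: a critical point near the truth.}
Let $\epsilon\in\mathcal E$ and $\mathcal B=\{b:|Xb|_\infty\le\delta\}$. By \eqref{eq:loc}, the map $r\mapsto a[r]\circ\psi(r)/m$ is $C\kappa$-Lipschitz on $\mathcal R$. Together with \eqref{eq:curv}, this gives
\begin{equation}\label{eq:mono}
\langle\nabla J(b)-\nabla J(b'),b-b'\rangle\ge\frac\gamma2\|b-b'\|^2\qquad(b,b'\in2\mathcal B).
\end{equation}
So $J$ has a unique minimizer $b^*$ on $\mathcal B$. Put $r^*=\epsilon+Xb^*$ and $g^*=g(r^*)$. Both $b^*$ and $g^*$ are odd functions of $(\phi,\zeta)$.

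They are also Lipschitz. Let $J'$, $b'$ and $g'$ be the corresponding objects for $(\epsilon',\zeta')$ with $\epsilon'\in\mathcal E$. The first-order conditions for the two constrained minima and \eqref{eq:mono} give
\[
\frac\gamma2\|b'-b^*\|^2\le\langle\nabla J(b')-\nabla J'(b'),b'-b^*\rangle
\le\big(|\zeta-\zeta'|+|g(\epsilon+Xb')-g(\epsilon'+Xb')|\big)\|b'-b^*\| .
\]
By \eqref{eq:loc}, $g$ is a $C$-Lipschitz function of $\arctan r$ on $\mathcal R$. For $|x|\le1$, $\arctan(\epsilon_i+x)$ is a $3$-Lipschitz function of $\phi_i$. Hence
\[
\|b'-b^*\|+|g'-g^*|\le C\big(|\phi-\phi'|+|\zeta-\zeta'|\big).
\]

An odd real Lipschitz function on a symmetric set has an odd extension to the whole space with the same constant: take the odd part of McShane's extension. We may therefore apply \eqref{eq:conc} and \eqref{eq:odd} to linear functionals of $(b^*,g^*,\zeta)$ on the event $\epsilon\in\mathcal E$. For $(Xb^*)_i$ the Lipschitz constant is $C\sqrt h$, and the mean is at most $C\sqrt{c_*}\le\delta/2$ in modulus. So $|Xb^*|_\infty<\delta$ outside a further event of probability $2Ne^{-c\alpha/h}$. The constraint is then inactive, and $\nabla J(b^*)=0$.

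\medskip\noindent\textbf{Step 4: uniform estimates.}
Define
\[
\Psi(z)=(z,\chi(Xz)),\qquad \ell(z,v)=\langle b^*-\zeta,z\rangle+\langle g^*,v\rangle,\qquad
G(r,x)=x\psi(r+x)-\chi(x)\psi(r).
\]
Note that $|\Psi|^2=Q$. By \eqref{eq:xpsi} and the mean value theorem,
\begin{equation}\label{eq:G}
|G(r,x)|\le(3+|r|)/2\ \text{ for all }x,\qquad |G(r,x)|\le x^2\ \text{ for }|x|\le1 .
\end{equation}
On the strip $|r|\le M+1$, the function $G$ is $C_1$-Lipschitz, since $|x\psi'(r+x)|\le1+|r|$. On this strip we also have $|G(r,x)-1+\operatorname{sgn}(x)\psi(r)|\le C_1/|x|$ for $|x|\ge1$.

The grid $\delta\mathbb Z\cap[-1/\delta,1/\delta]$ contains $\pm\eta$ and $\pm1$. It cuts $\R$ into \emph{cells}: points, open intervals and two half-lines. Let $k\ge1$ be an integer and $q=k/(Ah)$, with $A$ as in Lemma \ref{lem:sparse}. Choose $k$ elements of $\mathcal D$, not necessarily distinct, and a cell for each $i$. The corresponding \emph{class of level $k$} consists of those $\hat z$ in the span of these elements for which $Q(\hat z)\le12q$ and each $(X\hat z)_i$ lies in its cell.

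There are at most $(2N)^k(CN)^k$ nonempty classes of level $k$. On each, $\Psi$ is affine and the set $B=\{i:|(X\hat z)_i|>\eta\}$ is constant, with $|B|\le12q/\eta^2$. In each class choose at most $C^k$ points $\tilde z$ whose images under $\Psi$ form a $\delta\sqrt q$-net of the image of the class. Write $\tilde\Delta=X\tilde z$, and let $\tilde v$ be $\tilde\Delta$ with the entries in $B$ set to zero. We require the following for all levels, classes and net points:
\begin{itemize}
\item[(a)] $|\ell|\le\delta\sqrt q$ on the unit sphere of the span of the image of the class under $\Psi$;
\item[(b)] $|\sum_i\xi_i\tilde v_i^2|\le\delta q$ and $|S^{-1/2}X^T(\xi\circ\tilde v)|\le\delta\sqrt q$;
\item[(c)] $|\sum_{i\in B}p_i(G(\bar\epsilon_i,\tilde\Delta_i)-\E G(\bar\epsilon_i,\tilde\Delta_i))|\le\delta q$;
\item[(d)] $\sum_{i\in B}Y_i\le\eta q$.
\end{itemize}

For (a) it suffices to have $|\ell|\le\delta\sqrt q/2$ on a $\frac12$-net of the sphere, which needs at most $5^{k+1}$ points. Each of these values is odd and $C$-Lipschitz in $(\phi,\zeta)$. By \eqref{eq:odd} and $1/h\le Aq$, its mean is at most $C\sqrt{c_*q}$ in modulus. The first sum in (b) and the sum in (c) are centered and $C\sqrt q$-Lipschitz. The norm in (b) is $C$-Lipschitz, with mean at most $(\sum_i\E\xi_i^2\,\tilde v_i^2h_i)^{1/2}\le C\sqrt{\kappa q}$.

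By \eqref{eq:conc}, each single inequality in (a)--(c) thus fails with probability at most $2e^{-c\alpha q}\le2e^{-ck\alpha/h}$. The number of inequalities at level $k$ is at most $(CN)^{2k}\le e^{A'kL}$, where $A'$ does not depend on $c_*$. For small $c_*$ we have $c\alpha/h\ge(A'+1)L$. The total probability of failure in (a)--(c) is then at most $2\sum_ke^{-kL}\le4e^{-L}$.

For (d), let $M'=\infty$ in case (G) and $M'=1+c_*/h$ in case (T). By \eqref{eq:tail}, $\Prob(|\epsilon|_\infty>M')\le Ne^{-L}$. Put $t=2A(A'+1)hL/\eta$. We claim that $e^{tY_i}\le\Omega_i$ whenever $|\epsilon_i|\le M'$. In case (G) this holds because $t\le Cc_*\alpha\le\alpha/(2\lambda)$ and $Y_i\le\epsilon_i^2$. In case (T), $t\le Cc_*\alpha\log(M')/(M'-1)$. Since $\log(x)/(x-1)$ is decreasing,
\[
tx\le2Cc_*\alpha\log x\le\frac\alpha2\log x\qquad(2\le x\le M'),
\]
which proves the claim. From $e^x\le1+xe^x$ and \eqref{eq:M} we get $\E[e^{tY_i};|\epsilon_i|\le M']\le e^{t\eta^3/24}$. Hence
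\[
\Prob\Big(\sum_{i\in B}Y_i>\eta q,\ |\epsilon|_\infty\le M'\Big)\le e^{-t\eta q/2}=e^{-(A'+1)kL}.
\]
Summing over classes and levels gives at most $2e^{-L}$.

All the exceptional events so far have total probability at most $CNe^{-L}$. From now on we work outside them.

\medskip\noindent\textbf{Step 5: there is no other critical point.}
Let $z\ne0$ and $\Delta=Xz$. We show that $\langle\nabla J(b^*+z),z\rangle>0$. Write $z=\hat z+z'$ as in Lemma \ref{lem:sparse}, and let $k=\lfloor AhQ(z)\rfloor$. If $k=0$, then $\hat z=0$. So $b^*+z\in2\mathcal B$, and \eqref{eq:mono} applies.

Let $k\ge1$. Then $q\le Q(z)\le2q$, $\|z'\|\le2\sqrt q$ and $Q(\hat z)\le(Q(z)^{1/2}+\|z'\|)^2\le12q$. Thus $\hat z$ lies in a class of level $k$. Let $\tilde z$ be a net point of this class with $|\Psi(\hat z)-\Psi(\tilde z)|\le\delta\sqrt q$. Outside $B$ we have $|\Delta_i|\le2\eta$. By Lemma \ref{lem:w},
\begin{equation}\label{eq:rad}
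\langle\nabla J(b^*+z),z\rangle=|z|^2+\ell(\Psi(z))+\sum_ip_iG(r_i^*,\Delta_i)-\mathrm{Rem},
\end{equation}
where
\[
\mathrm{Rem}=\frac1m\sum_ia_i[r^*]\,G(r_i^*,\Delta_i)+\frac1m\sum_i\big(a_i[r^*+\Delta]-a_i[r^*]\big)\Delta_i\psi(r_i^*+\Delta_i).
\]

\emph{The remainder.} We have $|r_i^*|\le1+M+Y_i$. By \eqref{eq:xpsi} and \eqref{eq:G},
\[
|G(r_i^*,\Delta_i)|\le C_1\chi(\Delta_i)^2+Y_i1_{\{i\in B\}},\qquad
|\Delta_i\psi(r_i^*+\Delta_i)|\le C_1|\chi(\Delta_i)|+Y_i1_{\{i\in B\}}.
\]
Now \eqref{eq:loc}, \eqref{eq:glob}, (d) and $m\ge3$ give $|\mathrm{Rem}|\le C\sqrt\kappa\,q+\eta q$.

\emph{The linear term.} Since $\nabla J(b^*)=0$, we have $\ell(\Psi(z))=-\langle g^*,Xz-\chi(Xz)\rangle$, and likewise for $\hat z$. The vectors $Xz-\chi(Xz)$ and $X\hat z-\chi(X\hat z)$ vanish outside $B$ and differ by at most $\delta$ in each entry. Also $|g_i^*|\le\frac12$. By (a),
\[
|\ell(\Psi(z))|\le|\ell(\Psi(\hat z))|+\delta|B|\le C_1\delta q .
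\]

\emph{Indices outside $B$.} Here $G(r_i^*,\Delta_i)=\Delta_i^2\psi'(x)$ for some $x$ within $3\eta$ of $\epsilon_i$. So $p_iG(r_i^*,\Delta_i)\ge(\gamma+\xi_i)\Delta_i^2$. The vector $\Delta$, with its entries in $B$ set to zero, is within distance $\delta\sqrt q+\delta\sqrt{|B|}\le C_1\delta\sqrt q$ of $\tilde v+Xz'$. Both vectors have norm at most $C_1\sqrt q$, and $|\xi_i|\le2$. Expanding the square and using (b) and \eqref{eq:E}, we get
\[
\Big|\sum_{i\notin B}\xi_i\Delta_i^2\Big|\le\Big|\sum_i\xi_i\big(\tilde v_i+(Xz')_i\big)^2\Big|+C_1\delta q\le4\eta q+C_1\delta q .
\]

\emph{Indices in $B$.} Either $|\Delta_i-\tilde\Delta_i|\le2\delta$, or the two numbers have the same sign and modulus at least $1/(2\delta)$. If $Y_i=0$, use the properties of $G$ on the strip. If $Y_i>0$, use \eqref{eq:G}. In both cases
\[
G(r_i^*,\Delta_i)\ge G(\bar\epsilon_i,\tilde\Delta_i)-C_1\delta-5Y_i,\qquad
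G(\bar\epsilon_i,\tilde\Delta_i)\ge G(\epsilon_i,\tilde\Delta_i)-5Y_i .
\]
The second inequality holds for every value of $\epsilon_i$. Since $\E\psi(\epsilon_i)=0$, it combines with \eqref{eq:pop} to give $p_i\E G(\bar\epsilon_i,\tilde\Delta_i)\ge2\gamma\chi(\tilde\Delta_i)^2-5\E Y_i$. Moreover $\chi(\tilde\Delta_i)^2\ge\chi(\Delta_i)^2-4\delta$. By (c), (d) and \eqref{eq:M},
\[
\sum_{i\in B}p_iG(r_i^*,\Delta_i)\ge2\gamma\sum_{i\in B}\chi(\Delta_i)^2-8\eta q-C_1\delta q .
\]

Inserting these four estimates into \eqref{eq:rad} yields
\[
\langle\nabla J(b^*+z),z\rangle\ge\gamma Q(z)-\big(13\eta+C_1\delta+C\sqrt\kappa\big)q .
\]
Fix $\delta$ with $C_1\delta\le\eta$, and then $c_*$ with $C\sqrt\kappa\le\eta$. The right side is at least $\gamma q/2>0$. So $b^*$ is the only critical point of $J$, and $w^*=w[r^*]$ is the only fixed point of $\T$. By Proposition \ref{prop:red}, $\nu_{w^*}$ solves \eqref{eq:vi} and every orbit converges to $w^*$.

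\medskip\noindent\textbf{Step 6: the rate.}
By \eqref{eq:der}, the Jacobian of $\T$ at $w^*$ in the coordinates $\log w$ is
\[
\diag(p)^{-1}\Big(2\diag(g^*)\,V\diag(g^*)+\frac1mW(V\circ V)W\Big).
\]
Conjugation by $\diag(p)^{1/2}$ makes both summands symmetric and positive semidefinite. The second has norm at most $C\kappa$, by Step 2. The first has the same nonzero eigenvalues as $S(w^*)^{-1}X^T\diag(2g_i^{*2}/p_i)X$. Lemma \ref{lem:w} and \eqref{eq:loc} give
\[
w_i^*-2g_i^{*2}/p_i\ge(p_i-a_i[r^*]/m)\,\psi'(r_i^*)\ge p_i\psi'(r_i^*)-C\kappa .
\]
By \eqref{eq:curv},
\[
S(w^*)-X^T\diag(2g_i^{*2}/p_i)X\succeq(\gamma-C\kappa)S\succeq(\gamma-C\kappa)S(w^*).
\]
The spectral radius of the Jacobian is therefore at most $1-\gamma+C\kappa\le\varrho:=1-\gamma/2$. Linearizing at $w^*$ gives the stated rate.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:pde}}

\begin{proof}
Here constants may depend on the fixed parameters. We have $h_i=\sup\{(Xz)_i^2:\|z\|\le1\}$. For such $z$, polar decomposition gives $Xz=\sqrt m\,DH\mathcal C_0^{1/2}f$ with $\|f\|_{L^2}\le1$. Thus $Xz$ lists the grid values of a function whose cosine coefficients are at most $C|f_j|(1+|j|)^{-4}$, $j\in\mathbb N_0^2$. By the Cauchy--Schwarz inequality this function is $C$-Lipschitz.

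If $|(Xz)_i|=x$, then $x\le1$, and at least $cx^2N$ grid values have modulus at least $x/2$. Since $|Xz|\le1$, we get $x^4N\le C$. So $h\le CN^{-1/2}$, and Theorem \ref{thm:uniq} applies for large $N$.

On the span of any fixed number of cosines, the quadratic form $N^{-1}|H\mathcal C_0^{1/2}f|^2$ is a Riemann sum that converges to a positive definite form. Hence any fixed number of the largest eigenvalues of $K$ tend to infinity. So $\neff\to\infty$, and Theorem \ref{thm:acc} gives the last claim.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
Equation \eqref{eq:res} splits into independent equations, one for each block. On a block, $y=f\mathbf 1+\epsilon$ with $f\sim\mathcal N(0,s^2\tau/m)$. The solutions are $r=\epsilon+x\mathbf 1$, where $x$ is a zero of
\[
\Xi(x)=\frac{x-f}\tau+\sum_{i=1}^kg_i(\epsilon+x\mathbf 1).
\]
By Lemma \ref{lem:w}, $g_i(r)$ is $\psi(r_i)$ times a factor in $[\frac23,1]$. The function $\Xi$ is continuous and tends to $\pm\infty$ as $x\to\pm\infty$. It thus always has a zero, and it has at least three if $\Xi(x_1)>0>\Xi(x_2)$ for some $x_1<x_2$. If this happens with probability at least $\pi_0$, then the probability of uniqueness is at most $e^{-N\pi_0/k}$. We work on the event $|f|\le\sqrt\tau$, which has probability at least $0.9$. On it, $|f|/\tau\le1/48$.

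\emph{Case} (G). Suppose that the first $k/2$ of the $\epsilon_i$ lie in $[10,11]$ and the others in $[-11,-10]$. Then
\[
\Xi(-9)\ge\frac k2\Big(\frac23\cdot\frac25-\frac1{19}\Big)-\frac9\tau-\frac1{48}>0,
\]
and symmetrically $\Xi(9)<0$. The density $\sqrt{\alpha/\pi}\,e^{-\alpha x^2}$ of $\epsilon_i$ is at least $e^{-122\alpha}$ on these intervals. So we may take $\pi_0=0.9e^{-122\alpha k}\ge ke^{-123\alpha k}$.

\emph{Case} (T). Suppose that some $\epsilon_j$ lies in $[20k,40k]$ and that $|\epsilon_i|\le5k$ for $i\ne j$. At $x_1=1-\epsilon_j$ we have $r_j=1$ and $r_i\le-10k$ for $i\ne j$. Hence
\[
\Xi(x_1)\ge\frac13-\frac1{10}-\frac1{10}-\frac1{48}>0 .
\]
At $x_2=-\epsilon_j/2>x_1$ we have $x_2-f\le-10k+20\sqrt k<0$ and $g_j\le2/\epsilon_j$. For $i\ne j$ we have $-\frac34\epsilon_j\le r_i\le-1$, so $g_i\le-4/(9\epsilon_j)$. Since $k\ge6$, it follows that $\Xi(x_2)<0$.

These events are disjoint for different $j$. Moreover
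\[
\Prob(20k\le\epsilon_j\le40k)\ge10k(41k)^{-2\alpha-1}\ge\tfrac15(41k)^{-2\alpha}.
\]
By \eqref{eq:tail}, the conditions on $f$ and on the other $\epsilon_i$ hold together with probability at least $\frac12$. So we may take $\pi_0=\frac k{10}(41k)^{-2\alpha}\ge k(130k)^{-2\alpha}$.

In both cases the claim follows from $k\le1/h$.
\end{proof}

\end{document}
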